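# Acceleration under Fluctuating Gradient Perturbations: Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shi and Song perturb the low-resolution ODE for strongly convex minimization by a gradient term and a gradient-correction term, both with constant coefficients. We ask how much the coefficient of the gradient may fluctuate when its speed of variation is unrestricted. We determine the threshold, with its exact leading constant, for the ODE and for its implicit and symplectic Euler discretizations. Below the threshold, convergence is accelerated in every dimension. Above it, a one-dimensional function has a periodic trajectory. In particular, Nesterov's method with its standard momentum tolerates arbitrary step sizes in $[(1-\delta)/L,1/L]$ up to $\delta=(8/\sqrt3+o(1))(\mu/L)^{1/4}$, and no further. The worst case is a bouncing ball, and the matching convergence proof uses a non-quadratic Lyapunov function. At the smallest gradient correction that accelerates, the exponent $1/4$ becomes $3/8$.

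## 1 Introduction

Ordinary differential equations (ODEs) explain much of the behavior of accelerated gradient methods [2, 3]. They single out the gradient correction, or Hessian-driven damping [4, 5], as the term that separates Nesterov's method from the heavy-ball method. To study this term for a $\mu$-strongly convex function $f$, Li, Shi and Song [1] consider

$$\ddot X_t+2\sqrt\mu\,\dot X_t+(1+\Delta_1)\nabla f(X_t)+\Delta_2\nabla^2f(X_t)\dot X_t=0. \tag{1.1}$$

They prove that $f(X_t)-f(x^*)=O(e^{-\sqrt\mu t})$ whenever $\Delta_1\ge\sqrt\mu\Delta_2/2\ge0$, and obtain analogous rates for two discretizations. Their explanation follows a spring through four stages of its motion. The gradient perturbation pulls the particle towards $x^*$ in all four stages, while the gradient correction brakes its return in two of them.

This picture does not seem to use the constancy of $\Delta_1$. The proofs do use it, because $1+\Delta_1$ multiplies $f$ in the Lyapunov function. The issue matters for algorithms, where this coefficient determines the step size. We are led to the following question.

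**Problem 1.** *How large a fluctuation of the gradient perturbation is compatible with acceleration, and how does the answer depend on the gradient correction?*

We therefore study

$$\ddot X_t+2\sqrt\mu\,\dot X_t+(1+\Delta_1)(1+\xi(t))\nabla f(X_t)+\Delta_2\nabla^2f(X_t)\dot X_t=0,\qquad|\xi(t)|\le\varepsilon, \tag{1.2}$$

where $\xi$ is an arbitrary measurable real function. We work in the high-resolution regime, in which $\sqrt\mu\Delta_2$ and, for step size $s$, the product $\mu s$ are small. To leading order, the answer to Problem 1 is

$$\varepsilon_*=\sqrt{\frac{32\sqrt\mu\,\Gamma}{3(1+\Delta_1)}},\qquad
\Gamma=\begin{cases}\Delta_2&\text{for the ODE},\\ \Delta_2+\frac{\sqrt s}2(1+\Delta_1)&\text{for the implicit scheme},\\ \Delta_2-\frac{\sqrt s}2(1+\Delta_1)&\text{for the symplectic scheme}.\end{cases} \tag{1.3}$$

For constant coefficients, sharp rates are known for the heavy-ball ODE [6], for Nesterov's method [8], and for a general family of momentum methods [7]. In particular, Pasechnyuk-Vilensky and Takáč [7] identify the half-step barrier that corresponds to $\Gamma=0$ in the last line of (1.3). These results concern stationary methods. Variable coefficients are usually handled by imposing differential inequalities on them [5], or by adapting the momentum to the step size [15].

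The closest work on unrestricted fluctuations concerns relative gradient errors [9, 11], of which $\xi\nabla f$ is a special case. Write $\kappa=L/\mu$. The accelerated methods of [12, 13] are proved to tolerate relative errors of order $\kappa^{-1/2}$, and the general lower bound of [14] excludes acceleration only for errors much larger than $1/\log\kappa$. We are not aware of an earlier sharp threshold for (1.2), or for the step sizes of Nesterov's method. Remark 1 shows that neither the relative-error model nor quadratic functions give the constant in (1.3).

Our contributions are the following.

1. We prove that $\varepsilon_*$ separates accelerated convergence from non-convergence for (1.2) (Theorems 1 and 2). The main new tool is the non-quadratic correction to the energy in Lemma 1.
2. We prove the same for both discretizations (Theorems 3 and 4). For Nesterov's method, this gives the step-size tolerance $(8/\sqrt3)\kappa^{-1/4}$ (Corollary 1).
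3. At the endpoint $\Gamma=0$, which [1, Algorithm 1] admits, we show that the tolerance has exact order $\kappa^{-3/8}$ (Theorem 5).

The other parts of our Lyapunov functions are adapted from [1, 3, 6]. Periodic counterexamples for momentum methods appear in [9, 10], and destabilizing an oscillator by switching its stiffness is classical [16].

### Organization and notations

Section 2 treats the ODE, Section 3 treats the algorithms, and Section 4 concludes. Appendix A contains the proof for the endpoint case.

Functions are defined on a finite-dimensional real Hilbert space. We fix $\Delta_1\ge0$ and put $B=1+\Delta_1$. In proofs we assume $x^*=0$ and $f(x^*)=0$. Constants $C$, the notation $O(\cdot)$ and the words "sufficiently small" may depend on parameters declared fixed. They never depend on $f$, the dimension, $\xi$ or the initial data.

For a convex $\Lambda$-smooth function $\phi$ we use the inequality [17, Theorem 2.1.5]

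$$\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac1{2\Lambda}\|\nabla\phi(y)-\nabla\phi(x)\|^2. \tag{1.4}$$

Finally, $\chi$ denotes a fixed odd nondecreasing $C^\infty$ function with $\chi=1$ on $[1,\infty)$.

## 2 The ODE with a fluctuating perturbation

Let $\Delta_2>0$, and put

$$T=\Delta_2/B,\qquad h=(\sqrt\mu\,T)^{1/2},\qquad\phi=BT^2f,\qquad x(t)=X_{Tt}.$$

Then $\phi$ is $Bh^4$-strongly convex and $\varepsilon_*=\sqrt{32/3}\,h$. Following [4], we eliminate the Hessian by setting $g=\nabla\phi(x)$ and $w=\dot x+g$. Equation (1.2) becomes

$$\dot x=w-g,\qquad\dot w=-2h^2w-(1+\xi-2h^2)g. \tag{2.1}$$

Solutions are absolutely continuous, and differential relations are understood almost everywhere. The energy balance is

$$\frac{d}{dt}\Big(\phi(x)+\tfrac12\|w\|^2\Big)=-2h^2\|w\|^2-\|g\|^2-(\xi-2h^2)\langle g,w\rangle. \tag{2.2}$$

We first explain the threshold physically. The fluctuation supplies the most energy if it weakens the force while the particle climbs and strengthens it while the particle descends. Consider the potential $\phi(x)\approx|x|$ of a bouncing ball. During a flight of duration $n$ we have $g\approx1$ and $w\approx n/2-t$. The gain is about $\varepsilon n^2/4$. Viscous friction removes $h^2n^3/6$, and the gradient correction removes $n$. Thus friction suppresses slow oscillations and the correction suppresses fast ones. The gain first matches the losses at $n=\sqrt6/h$ and $\varepsilon=\varepsilon_*$.

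We must show that no convex potential, in any dimension, is worse. Applying the Cauchy–Schwarz inequality to (2.2) only reaches $\frac{\sqrt3}2\varepsilon_*$, so we add a correction to the energy. For $c,\nu>0$, $N\ge0$ and $P\in\mathbb R$, define

$$W(N,P)=\frac{(|P|-\nu N)_+^2}{P},\qquad W(N,0)=0,$$

and set

$$P(w,g)=\langle g,w\rangle-\tfrac c2\|g\|^2,\qquad\mathcal W(w,g)=W\big(\|w\|^2,P(w,g)\big).$$

**Lemma 1.** *The function $W$ lies between $0$ and $P$ and is $C^1$ away from the origin. It is nondecreasing and $1$-Lipschitz in $P$, and $2\nu$-Lipschitz in $N$. For $(w,g)\ne(0,0)$, the quantity*

$$J(w,g):=\langle\nabla_w\mathcal W,g\rangle=W_P\|g\|^2+2W_N\langle g,w\rangle$$

*satisfies*

$$J(w,g)+4\nu|\langle g,w\rangle|\le(1+4\nu c)\|g\|^2+3\nu^2\|w\|^2. \tag{2.3}$$

*Proof.* Let $\theta=\min\{1,\nu N/|P|\}$, with $\theta=1$ if $P=0$. Away from the origin,

$$W_P=1-\theta^2,\qquad W_N=-2\nu(1-\theta)\operatorname{sgn}P.$$

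Together with the definition of $W$, this proves the first assertions.

Now let $N=\|w\|^2$, $G=\|g\|^2$, $Q=\langle g,w\rangle$ and $P=Q-cG/2$. If $\theta<1$, then $Q\operatorname{sgn}P\ge|P|-cG/2\ge|Q|-cG$. Hence, for every $\theta$,

$$J+4\nu|Q|\le(1-\theta^2)G+4\nu\theta|Q|+4\nu c(1-\theta)G.$$

We bound the two halves of $4\nu\theta|Q|$ differently:

$$2\nu\theta|Q|\le\nu^2N+\theta^2G,\qquad 2\nu\theta|Q|\le2\nu\theta|P|+\nu c\theta G\le2\nu^2N+\nu c\theta G.$$

Adding these bounds gives (2.3). ∎

We set up the Lyapunov function in a form that also covers Section 3. Fix $0<\gamma\le c$ and let $\varepsilon_*=\sqrt{32\gamma/3}\,h$. In the present section $c=\gamma=1$. Fix also

$$0<\eta<1,\qquad0<r<\min\{1,\tfrac43(1-\eta^2)\}. \tag{2.4}$$

We can then choose $\rho\in(r,1)$ and $\lambda\in(0,1)$ with $\zeta:=2-2\eta^2/\lambda-3\rho/2>0$. For $\varepsilon=\eta\varepsilon_*$, take $\nu=\varepsilon/(4\lambda\gamma)=O(h)$, so that

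$$4\lambda\gamma\nu=\varepsilon,\qquad3\lambda\gamma\nu^2=2\eta^2h^2/\lambda. \tag{2.5}$$

Define

$$Z(x,w)=h^2\langle x,w\rangle+\tfrac{2-\rho}2h^4\|x\|^2,\qquad U(x,w,g)=\tfrac12\|w\|^2-\lambda\gamma\mathcal W(w,g)+\rho Z(x,w).$$

If $\langle g,x\rangle\ge0$, then

$$0\le U(x,w,g)\le C\big(\|w\|^2+\|g\|^2+h^4\|x\|^2\big). \tag{2.6}$$

The upper bound follows from $|W|\le|P|$. For the lower bound, write $\lambda\gamma\mathcal W=\alpha cP$ with $\alpha\in[0,1]$, and put $u=w-\alpha cg$. Then $\frac12\|w\|^2-\alpha cP\ge\frac12\|u\|^2$ and $\langle x,w\rangle\ge\langle x,u\rangle$. Therefore $U\ge\frac12\|u+\rho h^2x\|^2+\rho(1-\rho)h^4\|x\|^2$.

We need one more estimate. Suppose that $\phi$ is $m$-strongly convex with $m\ge(1-O(h))h^4$, and that $b=1+O(h)$. Since $\langle\nabla\phi(x),x\rangle\ge\phi(x)+\frac m2\|x\|^2$ and $h^4\|x\|^2=O(\phi(x))$, we have

$$\phi(x)+\tfrac{\rho(2-\rho)}2h^4\|x\|^2-b\langle\nabla\phi(x),x\rangle\le-\tfrac{(1-\rho)^2}2h^4\|x\|^2+O(h)\phi(x). \tag{2.7}$$

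**Theorem 1.** *Fix $\eta$ and $r$ as in (2.4). Suppose that $\sqrt\mu\Delta_2>0$ is sufficiently small and $\varepsilon\le\eta\varepsilon_*$. Then, for every $\mu$-strongly convex $f\in C^2$, every solution of (1.2) satisfies*

$$f(X_t)-f(x^*)\le Ce^{-r\sqrt\mu t}\Big(f(X_0)-f(x^*)+\|\dot X_0\|^2+\Delta_2^2\|\nabla f(X_0)\|^2\Big).$$

*Proof.* We may take $\varepsilon=\eta\varepsilon_*$. By uniqueness, $(w,g)$ never vanishes unless the solution is the equilibrium, which we exclude. Keep the notation $N,G,Q$ from the proof of Lemma 1, and put

$$\mathcal E=\phi(x)+U(x,w,g),\qquad D=h^2N+G.$$

Note that $|Q|\le D/(2h)$. Convexity gives

$$\dot P=\langle\nabla^2\phi(x)\dot x,\dot x\rangle+\langle g,\dot w\rangle\ge-G-O(hD),$$

and (2.1) gives $\dot N=-2Q+O(D)$. Since $0\le W_P\le1$ and $W_N=O(h)$, it follows that $\frac d{dt}\mathcal W\ge-J-O(hD)$. Combining this with (2.2), (2.3) and (2.5), we obtain

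$$\frac d{dt}\Big(\phi+\tfrac12N-\lambda\mathcal W\Big)\le-2\Big(1-\frac{\eta^2}\lambda\Big)h^2N-(1-\lambda)G+O(hD).$$

Next, (2.1) gives

$$\dot Z=h^2N-\rho h^4\langle x,w\rangle-(1+O(h))h^2\langle g,x\rangle+O(hD).$$

Also $h^2\mathcal W=O(hD)$. The terms in $\langle x,w\rangle$ cancel in $\dot{\mathcal E}+\rho h^2\mathcal E$, and (2.7) yields

$$\dot{\mathcal E}+\rho h^2\mathcal E\le-\zeta h^2N-(1-\lambda)G+O(hD)+O(h^3)\phi.$$

For small $h$, the negative terms absorb $O(hD)$. By (2.6) we have $\phi\le\mathcal E$, so $\dot{\mathcal E}\le-rh^2\mathcal E$. In particular $x$ stays bounded, hence so do $g$ and $w$, and the solution is global. The theorem follows by bounding $\mathcal E(0)$ with (2.6) and undoing the scaling. ∎

The next theorem makes the bouncing-ball calculation rigorous.

**Theorem 2.** *Fix $\eta>1$. Suppose that $\sqrt\mu\Delta_2>0$ is sufficiently small and $\varepsilon\ge\eta\varepsilon_*$. Then there are a $\mu$-strongly convex $f\in C^\infty(\mathbb R)$ with Lipschitz gradient and a periodic $\xi$ with $|\xi|\le\varepsilon$ such that (1.2) has a nonconstant periodic solution.*

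*Proof.* Take $\phi'(x)=Bh^4x+\chi(x)$ and $n=\sqrt6/h$, so that $\varepsilon_*n=8$. For $\eta'\in[0,\eta]$, let $\xi=-\eta'\varepsilon_*$ before time $n/2$ and $\xi=\eta'\varepsilon_*$ afterwards. Start from $x(0)=0$, $w(0)=n/2$, and let $t_1$ be the first return time to $x=0$.

As long as $t\le2n$ and $0\le x\le n^3$, we have $0\le g\le2$, and hence $w=O(n)$ and $x=O(n^2)$. These bounds therefore hold up to time $\min\{t_1,2n\}$. They give $g=\chi(x)+O(h^2)$ and $\dot w=-\chi(x)+O(h)$.

In particular $x\ge t(n-t-O(1))/2$. So $x$ reaches $1$ in time $O(h)$ and stays above $1$ until time $n-O(1)$. While it stays above $1$,

$$w=n/2-t+O(1),\qquad x=t(n-t+O(1))/2.$$

Thus $x$ returns to $1$ at time $n+O(1)$ with velocity $-n/2+O(1)$. It crosses $0$ transversally after a further time $O(h)$. Consequently $t_1=n+O(1)$, and

$$-\dot w=1+\xi+2h^2(n/2-t)+e(t),\qquad\int_0^{t_1}|e|\,dt=O(h).$$

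Integrating by parts, we find

$$\begin{aligned}0=\int_0^{t_1}(w-g)\,dt&=\frac{t_1}2\big(w(0)+w(t_1)\big)-\int_0^{t_1}\Big(t-\frac{t_1}2\Big)\dot w\,dt-n+O(1)\\&=\frac{t_1}2\big(w(0)+w(t_1)\big)+\frac{\eta'\varepsilon_*n^2}4-\frac{h^2n^3}6-n+O(1).\end{aligned}$$

Hence $w(0)+w(t_1)=4(1-\eta')+O(h)$. By transversality this quantity is continuous in $\eta'$, so it vanishes for some $\eta'\in(0,\eta)$. For that value, $(x,w)(t_1)=-(x,w)(0)$. Extend $\xi$ from $[0,t_1)$ periodically. Since $\phi'$ is odd, the solution has period $2t_1$. ∎

**Remark 1.** Two simpler models give different constants.

(a) *Relative errors.* Take $\phi(x)=h^2|x|^2$ on $\mathbb C\cong\mathbb R^2$ and allow the complex value $\xi=-2\sqrt2\,h\,\mathrm i$. Then $x=e^{\mathrm i\sqrt2ht}$ solves (2.1). So an argument that uses only the norm of the error $\xi\nabla f$ cannot go beyond $2\sqrt2h=\frac{\sqrt3}2\varepsilon_*$.

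(b) *Quadratic functions.* A mode of curvature $\omega^2$ obeys $\ddot x+d\dot x+\omega^2(1+\xi)x=0$, where $d=2h^2+\omega^2$. If $d/\omega$ is bounded below and $\varepsilon$ is small, then $\dot x^2+dx\dot x+(\omega^2+d^2/2)x^2$ has a negative definite derivative. If $d/\omega$ is small, write $(\omega x,\dot x)=R(\cos\psi,-\sin\psi)$. Then

$$\frac{\mathrm d\log R}{\mathrm d\psi}=\frac{\xi\sin\psi\cos\psi-(d/\omega)\sin^2\psi}{1+O(\varepsilon+d/\omega)}.$$

To leading order, the largest change of $\log R$ over a half-turn is $\varepsilon-\pi d/(2\omega)$. The minimum of $d/\omega$ is $2\sqrt2h$. The threshold on quadratics is therefore asymptotic to $\pi\sqrt2h\approx1.36\,\varepsilon_*$.

## 3 Optimization algorithms with fluctuating coefficients

### 3.1 The implicit and symplectic discretizations

We insert a sequence $|\xi_k|\le\varepsilon$ into the two schemes of [1]. Both update the velocity by

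$$v_k-v_{k-1}=-2\sqrt{\mu s}\,v_k-\sqrt s\,B(1+\xi_k)\nabla f(x_k)-\Delta_2\big(\nabla f(x_k)-\nabla f(x_{k-1})\big). \tag{3.1}$$

The *implicit* scheme sets $x_k=x_{k-1}+\sqrt s\,v_k$, and the *symplectic* scheme sets $x_k=x_{k-1}+\sqrt s\,v_{k-1}$.

We fix the ratio $\tau=\Delta_2/(\sqrt sB)$ and consider $\mu$-strongly convex $f\in C^1$ in the following two cases.

- **(I)** The scheme is implicit and $\tau\ge0$.
- **(S)** The scheme is symplectic, $\tau>1/2$, and $f$ is $L$-smooth with $\Delta_2\sqrt s\le1/L$.

Put $h=(\mu s)^{1/4}$, $\phi_0=sBf$ and $g_k=\nabla\phi_0(x_k)$, and suppose $\varepsilon=O(h)$. We claim that both schemes take the form

$$w_k=\beta w_{k-1}-b_kg_k,\qquad z_k=z_{k-1}+w_{k-1}-c_kg_{k-1}-d_kg_k,\qquad g_k=\nabla\phi(z_k). \tag{3.2}$$

Here $c>1/2$ is fixed, and $\phi$ is $(1/c)$-smooth and $(1-O(h))h^4$-strongly convex, with minimum $\phi(0)=0$. The coefficients satisfy

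$$\beta=1-2h^2+O(h^3),\quad b_k=1+\xi_k+O(h^2),\quad c_k=c+O(h),\quad d_k=O(h), \tag{3.3}$$

and they depend on $k$ only through $\xi_{k-1}$ and $\xi_k$.

To verify this, let $\beta=1/(1+2h^2)$ and $p_k=\sqrt s\,v_k+\tau g_k$. Then (3.1) reads

$$p_k=\beta p_{k-1}-\hat b_kg_k,\qquad\hat b_k=\beta(1+\xi_k)-(1-\beta)\tau.$$

In case (S), take $z=x$, $w=p$, $b_k=\hat b_k$, $c_k=c=\tau$, $d_k=0$ and $\phi=\phi_0$. In case (I), take

$$c_k=c=1+\tau,\quad z_k=x_k+cg_k,\quad w_k=\beta p_k,\quad b_k=\beta\hat b_k,\quad d_k=\beta(c+\xi_k)-c,$$

and let $\phi(z)=\min_x\{\phi_0(x)+\|z-x\|^2/(2c)\}$. This Moreau envelope is $(1/c)$-smooth and $Bh^4/(1+cBh^4)$-strongly convex. It satisfies $\nabla\phi(z_k)=g_k$ and $\phi(z_k)=\phi_0(x_k)+\frac c2\|g_k\|^2$.

In both cases, (1.3) becomes $\varepsilon_*=\sqrt{32\gamma/3}\,h$ with $\gamma=c-1/2$. We use the Lyapunov function

$$E_k=F_k+U(z_k,w_k,g_k),\qquad F_k=\phi(z_k)-\tfrac c2\|g_k\|^2.$$

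By (1.4) and (2.6), $E_k\ge F_k\ge0$.

**Theorem 3.** *Assume (I) or (S), and fix $\eta$ and $r$ as in (2.4). If $\mu s$ is sufficiently small and $\varepsilon\le\eta\varepsilon_*$, then*

$$f(x_k)-f(x^*)\le C(1+r\sqrt{\mu s})^{-k}\Big(f(x_0)-f(x^*)+\|v_0\|^2+s\|\nabla f(x_0)\|^2\Big).$$

*Proof.* Take $\varepsilon=\eta\varepsilon_*$. Write $N=\|w_{k-1}\|^2$, $G=\|g_k\|^2$, $Q=\langle g_k,w_{k-1}\rangle$ and $\Delta g=g_k-g_{k-1}$, and put

$$D=h^2N+G+\|g_{k-1}\|^2+h^6\|z_k\|^2.$$

Then $|Q|\le D/(2h)$, and (3.3) gives

$$z_k-z_{k-1}=w_{k-1}-cg_{k-1}+O(h\sqrt D),\qquad w_k=w_{k-1}-g_k+O(h\sqrt D). \tag{3.4}$$

We estimate the changes of the energy, of $\mathcal W$ and of $Z$ in turn.

By (1.4), $\phi(z_k)-\phi(z_{k-1})\le\langle g_k,z_k-z_{k-1}\rangle-\frac c2\|\Delta g\|^2$. Hence $F_k-F_{k-1}\le Q-cG+O(hD)$. Expanding $\|w_k\|^2$ by (3.2) and (3.3), we get

$$F_k-F_{k-1}+\tfrac12\|w_k\|^2-\tfrac12N\le-2h^2N-\gamma G+\varepsilon|Q|+O(hD). \tag{3.5}$$

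We split the change of $\mathcal W$ into three moves. The first replaces $g_{k-1}$ by $g_k$. Inequality (1.4) implies $\langle\Delta g,z_k-z_{k-1}\rangle\ge c\|\Delta g\|^2$, so

$$P(w_{k-1},g_k)-P(w_{k-1},g_{k-1})=\langle\Delta g,w_{k-1}-cg_{k-1}\rangle-\tfrac c2\|\Delta g\|^2\ge-O(hD).$$

By Lemma 1, this move lowers $\mathcal W$ by at most $O(hD)$.

The second move replaces $w_{k-1}$ by $w_{k-1}-g_k$. By (2.3), it lowers $\mathcal W$ by

$$\int_0^1J(w_{k-1}-tg_k,g_k)\,dt\le G+3\nu^2N-4\nu|Q|+O(hD),$$

where the left side is read as zero if $g_k=0$.

The third move replaces $w_{k-1}-g_k$ by $w_k$. By (3.4), it changes $P$ by $O(hD)$ and $\|w\|^2$ by $O(D)$. It therefore changes $\mathcal W$ by $O(hD)$. Using (2.5), we conclude that

$$-\lambda\gamma\big(\mathcal W(w_k,g_k)-\mathcal W(w_{k-1},g_{k-1})\big)\le\lambda\gamma G+\frac{2\eta^2}\lambda h^2N-\varepsilon|Q|+O(hD). \tag{3.6}$$

For $Z_k=Z(z_k,w_k)$, we use

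$$\langle z_k,w_k\rangle-\langle z_{k-1},w_{k-1}\rangle=-(1-\beta)\langle z_k,w_{k-1}\rangle-b_k\langle g_k,z_k\rangle+\langle z_k-z_{k-1},w_{k-1}\rangle$$

and $\|z_k\|^2-\|z_{k-1}\|^2\le2\langle z_k,z_k-z_{k-1}\rangle$. Both $w_k$ and $z_k-z_{k-1}$ equal $w_{k-1}+O(\sqrt D)$. Moreover $\|z_k\|\le h^{-3}\sqrt D$ and $\|w_{k-1}\|\le h^{-1}\sqrt D$. Thus

$$Z_k-Z_{k-1}\le h^2N-\rho h^4\langle z_k,w_k\rangle-h^2b_k\langle g_k,z_k\rangle+O(hD). \tag{3.7}$$

Now add (3.5), (3.6), $\rho$ times (3.7), and $\rho h^2E_k$. We have $h^2\|w_k\|^2=h^2N+O(hD)$ and $h^2\mathcal W(w_k,g_k)=O(hD)$. Therefore (2.7) yields

$$(1+\rho h^2)E_k-E_{k-1}\le-\zeta h^2N-(1-\lambda)\gamma G-\tfrac{\rho(1-\rho)^2}2h^6\|z_k\|^2+O(hD)+O(h^3)\phi(z_k).$$

Put $a=(1-\lambda)\gamma/4$. Since $\phi(z_k)\le E_k+cG/2$, for small $h$ we obtain

$$(1+rh^2)E_k+2a\|g_k\|^2\le E_{k-1}+a\|g_{k-1}\|^2.$$

So $E_k+a\|g_k\|^2$ decreases by at least the factor $1+rh^2$ at each step. This quantity dominates a fixed multiple of $\phi(z_k)\ge sBf(x_k)$, and (2.6) bounds its initial value. ∎

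**Theorem 4.** *Consider the implicit scheme with fixed $\tau\ge0$, or the symplectic scheme with fixed $\tau>1/2$. Fix $\eta>1$. If $\mu s$ is sufficiently small and $\varepsilon\ge\eta\varepsilon_*$, then the scheme has a nonconstant periodic orbit for some periodic sequence $|\xi_k|\le\varepsilon$ and some $f\in C^\infty(\mathbb R)$ with $\mu\le f''\le Ch/s$.*

In particular, this $f$ is $L$-smooth whenever $sL$ stays bounded away from zero.

*Proof.* Decreasing $\eta$ if necessary, assume that $\varepsilon=\eta\varepsilon_*$ and $\alpha:=(\eta-1)\gamma<1/2$. Choose an even integer $n=\sqrt{6\gamma}/h+O(1)$, so that

$$h^2n^2=6\gamma+O(h),\qquad\varepsilon n=8\eta\gamma+O(h).$$

Let $\xi$ have period $n$, with $\xi_k=-\varepsilon$ for $1\le k\le n/2$ and $\xi_k=\varepsilon$ for $n/2<k\le n$.

Call a sequence $g$ *antiperiodic* if $g_{k+n}=-g_k$. For any such $g$, the two linear recursions in (3.2) have a unique antiperiodic solution. It is determined by

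$$(1+\beta^n)w_0=\sum_{j=1}^n\beta^{n-j}b_jg_j,\qquad-2z_0=\sum_{k=1}^n(w_{k-1}-c_kg_{k-1}-d_kg_k). \tag{3.8}$$

Let $Sg$ be the corresponding sequence $x$. It equals $z$ for the symplectic scheme and $z-cg$ for the implicit one. In the supremum norm, $\|w\|=O(n\|g\|)$, and the linear map $S$ has norm $O(n^2)$.

First take $g=\sigma$, the antiperiodic sequence with $\sigma_k=1$ for $1\le k\le n$. For $1\le j\le n$, the decrement $q_j=w_{j-1}-w_j=b_j+(1-\beta)w_{j-1}$ equals $1+O(h)$. Since $2w_0=\sum_jq_j$, we get $w_j=n/2-j+O(1)$. Substituting back gives

$$q_j=1+\xi_j+2h^2(n/2-j)+O(h^2).$$

Summation by parts now yields

$$\sum_{j=0}^{n-1}w_j=\sum_{j=1}^n\Big(j-\frac n2\Big)q_j=\frac n2+\frac{\varepsilon n^2}4-\frac{h^2n^3}6+O(1)=(c+2\alpha)n+O(1).$$

By (3.8),

$$z_n=-z_0=\alpha n+O(1),\qquad z_1=(\tfrac12-\alpha)n+O(1).$$

The increments $z_k-z_{k-1}=n/2-k+O(1)$ are first positive and then negative, apart from $O(1)$ bounded increments near $k=n/2$. Hence

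$$(S\sigma)_k\ge2R-O(1)\quad(1\le k\le n),\qquad R:=\tfrac n2\min\{\alpha,\tfrac12-\alpha\}.$$

It remains to add strong convexity. Let $m=Bh^4$. Since $m\|S\|=O(h^2)$, the equation $x=S(\sigma+mx)$ has an antiperiodic solution, and $\|x-S\sigma\|=O(mn^4)=O(1)$. Thus $\sigma_kx_k\ge R$ for all $k$. Define

$$\phi_0'(x)=mx+\chi(x/R).$$

Then $\phi_0'(x_k)=\sigma_k+mx_k$, so $x$ is an orbit of period $2n$ for $f=\phi_0/(sB)$. Finally, $m\le\phi_0''=O(h)$. ∎

### 3.2 Nesterov's method with variable step sizes

Consider Nesterov's method with its standard momentum and initialization:

$$y_{k+1}=x_k-s_k\nabla f(x_k),\qquad x_{k+1}=y_{k+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(y_{k+1}-y_k),\qquad y_0=x_0. \tag{3.9}$$

**Corollary 1.** *Fix $\eta>0$ and put $\delta=\eta\frac8{\sqrt3}\kappa^{-1/4}$. Call a sequence of step sizes admissible if $(1-\delta)/L\le s_k\le1/L$ for all $k$. For sufficiently large $\kappa$, the following hold.*

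*(a) If $\eta$ and a fixed $r$ satisfy (2.4), then every $\mu$-strongly convex $L$-smooth $f$ and every admissible sequence give*

$$f(x_k)-f(x^*)\le C(1+r/\sqrt\kappa)^{-k}\big(f(x_0)-f(x^*)\big).$$

*(b) If $\eta>1$, then there are a $\mu$-strongly convex $L$-smooth $f\in C^\infty(\mathbb R)$, a point $x_0$ and an admissible sequence for which (3.9) is eventually periodic and does not converge.*

*Proof.* Let $s=(1-\delta/2)/L$, $h=(\mu s)^{1/4}$ and $\phi=sf$, and write $s_k=s(1+\xi_k)$. Let $\beta$ be the momentum coefficient and put $w_k=x_{k+1}-y_{k+1}$. Then (3.9) becomes

$$w_k=\beta\big(w_{k-1}-(1+\xi_k)g_k\big),\qquad x_{k+1}=x_k+w_k-(1+\xi_k)g_k,\qquad w_{-1}=0. \tag{3.10}$$

This has the form (3.2)–(3.3), with $z=x$, $c=1$ and $\gamma=1/2$. The amplitude is $\delta/(2-\delta)=(\eta+O(h))\varepsilon_*$. The proofs of Theorems 3 and 4 used only this form. Part (a) follows by slightly increasing $\eta$ and $r$, since $\|w_0\|^2+\|g_0\|^2=O(\phi(x_0))$.

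For (b), take the cycle of Theorem 4 with a smaller fixed $\eta>1$. We must reach it from a state with $w=0$. Run (3.10) backwards from the state $(x_{n+1},w_n)$ of the cycle, using $g_k=1+mx_k$ and a constant $\xi\in[-\varepsilon,\varepsilon]$. Do this for

$$\ell=\lfloor-w_n+h^2n^2/4\rfloor=n/2+O(1)$$

steps. By induction, $w_k=O(n)$, $x_k=O(n^2)$ and $g_k=1+O(h^2)$ along this segment. Hence

$$w_{k-1}-w_k=1+\xi+2h^2w_k+O(h^2),\qquad w_{n-j}=-n/2+j+O(1).$$

Summing gives

$$w_{n-\ell}=\big(w_n+\ell-h^2n^2/4\big)+\xi n/2+O(h).$$

The bracket lies in $(-1,0]$, and $\varepsilon n/2=2\eta+O(h)$. By continuity, some $\xi$ gives $w_{n-\ell}=0$.

On the segment, $x_n=\alpha n+O(1)$ and $x_k-x_{k+1}=-w_k+O(1)$. All the points $x_{n-\ell+1},\dots,x_n$ therefore exceed $R$, so $\phi'(x_k)=1+mx_k$ as assumed. Read forwards, the segment is a run of (3.9) that starts from rest and joins the cycle. ∎

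### 3.3 The smallest accelerating gradient correction

For $\tau=1/2$ and $\xi=0$, the symplectic scheme still accelerates [1, Corollary 1]. For fixed $\tau<1/2$ and $s$ of order $1/L$, it does not [7]. At $\tau=1/2$ the threshold (1.3) vanishes, and the tolerance has a smaller order.

**Theorem 5.** *Consider the symplectic scheme with $\tau=1/2$, and fix the value of $\Delta_2\sqrt sL\in(0,1)$. There are $C_1,C_2>0$ such that the following hold for sufficiently small $\mu s$.*

*(a) If $\varepsilon\le C_1(\mu s)^{3/8}$, then the bound of Theorem 3 holds with $r=1/3$ for every $\mu$-strongly convex $L$-smooth $f$.*

*(b) If $\varepsilon\ge C_2(\mu s)^{3/8}$, then the scheme has a nonconstant periodic orbit for some such $f$ on $\mathbb R$ and some sequence $|\xi_k|\le\varepsilon$.*

The proof is given in Appendix A.

## 4 Conclusion

The gradient correction determines how much the gradient perturbation may fluctuate. The tolerance is proportional to the square root of an effective correction $\Gamma$, which the implicit scheme raises by half a step and the symplectic scheme lowers by half a step. Its leading constant is the same in every dimension and is attained by a smoothed absolute value. Our thresholds are asymptotic. We have not determined their exact values at finite condition number, the optimal rate below the threshold, or the sharp constant in Theorem 5.

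## Appendix A. Analysis of the endpoint $\tau=1/2$

We use (3.2) with $z=x$, $c_k=c=1/2$ and $d_k=0$. The function $\phi=sBf$ is $\Lambda$-smooth, where $\Lambda=sBL\in(0,2)$ is fixed.

*Proof of Theorem 5(a).* Let $\iota=1/\Lambda-1/2>0$ and $\rho=1/2$, and assume $C_1\le1$. Define

$$E_k=F_k+\tfrac12\|w_k\|^2+\sqrt\iota\,h\langle g_k,w_k\rangle+\rho Z_k.$$

We have $\|g_k\|^2\le2\Lambda\phi(x_k)$, so $F_k\ge(1-\Lambda/2)\phi(x_k)$. The form $\frac12\|w\|^2+\rho Z$ is positive definite in $(w,h^2x)$. For small $h$, it follows that $E_k$ lies between two fixed positive multiples of $\phi(x_k)+\|w_k\|^2$.

Keep $N,G,Q,\Delta g$ from the proof of Theorem 3, but now put

$$D=h^2N+hG+\|\Delta g\|^2+h^6\|x_k\|^2.$$

Then $|Q|\le D/(2h^{3/2})$, so $\varepsilon|Q|\le C_1D/2$. Inequality (1.4) gives $F_k-F_{k-1}\le Q-G/2-\frac\iota2\|\Delta g\|^2$. Therefore

$$F_k-F_{k-1}+\tfrac12\|w_k\|^2-\tfrac12N\le-2h^2N-\tfrac\iota2\|\Delta g\|^2+\tfrac{C_1}2D+O(\sqrt h\,D).$$

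The third term of $E_k$ changes by

$$\sqrt\iota\,h\big(\langle\Delta g,w_{k-1}\rangle-(1-\beta)Q-b_kG\big)\le\tfrac\iota4\|\Delta g\|^2+h^2N-\sqrt\iota\,hG+O(\sqrt h\,D).$$

Both $w_k$ and $x_k-x_{k-1}$ now equal $w_{k-1}+O(\sqrt{D/h})$. Hence the derivation of (3.7) applies with error $O(\sqrt h\,D)$, and $h^2\|w_k\|^2=h^2N+O(\sqrt h\,D)$. Adding these estimates and using (2.7), we obtain

$$\begin{aligned}(1+\tfrac12h^2)E_k-E_{k-1}\le{}&-\tfrac14h^2N-\sqrt\iota\,hG-\tfrac\iota4\|\Delta g\|^2-\tfrac1{16}h^6\|x_k\|^2\\&+\big(\tfrac{C_1}2+O(\sqrt h)\big)D+O(h^3)E_k.\end{aligned}$$

For small $C_1$ and $h$, this gives $(1+h^2/3)E_k\le E_{k-1}$. ∎

*Proof of Theorem 5(b).* Let $n=\lceil\pi/\sqrt h\rceil$ and $\omega=\pi/n$, so that $1-\beta=O(\omega^4)$. For a large constant $K$, take

$$\xi_k=K\omega^3\sin2\omega k,\qquad\sigma_k=\cos\omega(k-\tfrac12).$$

Then $\xi$ has period $n$, $|\xi_k|\le Kh^{3/2}$, and $\sigma$ is antiperiodic. Let $S$ be the operator defined by (3.8) for this $\xi$. We first compute $x=S\sigma$. The implied constants below do not depend on $K$, provided $K\omega\le1$.

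We have $b_k=\bar b+\beta\xi_k$ with a constant $\bar b=1+O(\omega^4)$. A harmonic $e^{\mathrm i\theta k}$ of $b_k\sigma_k$, with $\theta\in\{\omega,3\omega\}$, enters $x$ multiplied by

$$-\frac1{(e^{\mathrm i\theta}-1)(1-\beta e^{-\mathrm i\theta})}=\frac{1+O(\omega^3)}{4\sin^2(\theta/2)}.$$

Including the term $-\sigma_{k-1}/2$ in (3.2), the part of $x$ that does not involve $\xi$ is $\operatorname{Re}(Ae^{\mathrm i\omega k})$, where

$$A=\frac{\frac32e^{-\mathrm i\omega/2}-\frac12e^{-3\mathrm i\omega/2}+O(\omega^3)}{4\sin^2(\omega/2)}.$$

Thus $\operatorname{Re}A=\omega^{-2}+O(1)$ and $\operatorname{Im}A=O(\omega)$. Since

$$\xi_k\sigma_k=\tfrac{K\omega^3}2\big(\sin(\omega k+\tfrac\omega2)+\sin(3\omega k-\tfrac\omega2)\big),$$

the remaining part of $x$ is $\frac{K\omega}2(\sin\omega k+\frac19\sin3\omega k)$, plus harmonics of frequencies $\omega$ and $3\omega$ with coefficients $O(K\omega^2)$.

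Recall that $|\sin3\theta|\le3|\sin\theta|$. Taking first $K$ large and then $h$ small, we obtain

$$x_k-x_{-k}\ge\tfrac K2\,\omega\sin\omega k\qquad(1\le k\le n-1),$$

$$x_{-k}-x_{k+1}\ge2\sin^2(\omega/2)\operatorname{Re}A-O(K\omega)\ge\tfrac14\qquad(0\le k\le n-1).$$

Now let $m=Bh^4=O(\omega^8)$, and replace $x$ by the solution of $x=S(\sigma+mx)$. Each point moves by $O(mn^4)=O(\omega^4)$, so both lower bounds survive with half their values. The $2n$ points of a period are therefore ordered as

$$x_0>x_1>x_{-1}>x_2>\dots>x_{n-1}>x_{1-n}>x_n.$$

Moreover, $\sigma_{-k}=\sigma_{k+1}$ and $0\le\sigma_k-\sigma_{-k}\le\omega\sin\omega k$ for $0\le k\le n-1$.

Let $\psi$ be the piecewise linear interpolant of the pairs $(x_k,\sigma_k)$, extended by constants. It is odd and nondecreasing, with slope at most $4/K$. Choose $K\ge8/\Lambda$. For small $h$, the function with derivative $\phi'(x)=mx+\psi(x)$ is $m$-strongly convex and $\Lambda$-smooth. The sequence $x$ is a nonconstant periodic orbit for $f=\phi/(sB)$, which proves (b) with $C_2=K$. ∎
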